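\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
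\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\R}{\mathbb R}\newcommand{\cH}{\mathcal H}\newcommand{\cD}{\mathcal D}
\newcommand{\F}{\mathrm F}\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}\DeclareMathOperator{\Sig}{Sig}

\title{\textbf{Tight limits on generalized Log-Euclidean signatures\\ with a misaligned weight}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goomanee, Han, Jawanpuria and Mishra equip the Log-Hilbert-Schmidt and Alpha-Procrustes distances with a Mahalanobis weight $(\bM+\rho\bI)^{-1}$. For a weight that is spectrally aligned with the data they give an eigenvalue formula for comparing datasets with no common frame, and they leave misaligned weights open. This work determines, up to an absolute constant, how accurate any efficient replacement for that formula can be. Let $\kappa=1+\|\bM\|_{\op}/\rho$. Ignoring the weight approximates the generalized Log-Hilbert-Schmidt distance, minimized over the unknown frame, with relative error $\sqrt\kappa-1$. We prove that relative error $c(\sqrt\kappa-1)$ is NP-hard for every fixed $\kappa>1$, where $c>0$ is absolute. For $\kappa\le4$ the same holds for every Alpha-Procrustes exponent, including the generalized Bures-Wasserstein distance. Thus even the first-order effect of the weight at large $\rho$ is intractable. The proof uses quantum expanders to build hard instances whose target spectrum has a bounded number of distinct values.
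\end{abstract}

\tableofcontents

\section{Introduction \& motivations}

Datasets are often summarized by a positive operator, such as a covariance or a diffusion operator, and then compared through a distance between these operators. Two standard choices are the Log-Hilbert-Schmidt (Log-HS) distance \cite{Minh2014} and the Bures-Wasserstein distance \cite{BJL}. Both belong to the Alpha-Procrustes family \cite{Minh2022}. Following the generalized Bures-Wasserstein (GBW) geometry of \cite{HMJG}, Goomanee, Han, Jawanpuria and Mishra \cite{GHJM} add a learnable weight to the whole family.

We recall their distances. Let $\cH$ be the real space $\ell^2$, and identify $\R^n$ with its first $n$ coordinates. Throughout, $\bX,\bY,\bM$ are positive semidefinite (PSD) operators supported in some $\R^n$. For a positive definite $\bW$ write $\|\bE\|_{\bW}^2=\tr(\bE^\top\bW\bE)$. Fix $\delta,\rho>0$ and put $\bM_\infty=\bM+\rho\bI$. The generalized Log-HS and Alpha-Procrustes distances \cite[Propositions 3.1 and 4.2]{GHJM} are
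\begin{align}
d^0(\bX,\bY)&=\|\log(\bX+\delta\bI)-\log(\bY+\delta\bI)\|_{\bM_\infty^{-1}},\label{d0}\\
d^\alpha(\bX,\bY)&=\frac1\alpha\inf_{\bO}\|(\bX+\delta\bI)^\alpha-(\bY+\delta\bI)^\alpha\bO\|_{\bM_\infty^{-1}}\qquad(\alpha>0).\label{dalpha}
\end{align}
Here $\bO$ ranges over orthogonal operators with $\bO-\bI$ Hilbert-Schmidt. The case $\alpha=1/2$ is twice the GBW distance. We take \eqref{d0} as a definition and use no limit $\alpha\to0$.

When two datasets share no reference frame, $\bY$ is known only up to orthogonal conjugation. Shnitzer, Yurochkin, Greenewald and Solomon \cite{LES} handle this with the \textbf{Log-Euclidean signature} (LES) distance, which compares sorted log-eigenvalues. Assuming that $\bM$ is spectrally aligned with $\bX$ and $\bY$, \cite[Proposition 4.2]{GHJM} gives a weighted version. Without truncation it reads
\begin{equation}\label{gles}
d_{\mathrm{GLES}}^2(\bX,\bY)=\sum_i\frac{[\log(\lambda_i(\bX)+\delta)-\log(\lambda_i(\bY)+\delta)]^2}{\lambda_i(\bM)+\rho},
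\end{equation}
with eigenvalues in decreasing order. A learned $\bM$ need not be aligned. The authors ask for a theory of that case and suggest subspace perturbation bounds as a tool \cite[Section 4.2 and Appendix F.1]{GHJM}.

To ask how far \eqref{gles} can be improved, one needs a target that makes sense without alignment. None is specified in \cite{GHJM}. The LES distance is exactly the unweighted distance minimized over the unknown frame \cite[Proposition 1]{LES}, so we use the weighted counterpart.

\begin{definition}(\textbf{Intrinsic generalized distances})
For $\alpha\ge0$ let
\[
\cD^\alpha(\bX,\bY)=\inf_{\bQ\ \mathrm{orthogonal}}d^\alpha(\bX,\bQ\bY\bQ^\top).
\]
A number $v$ approximates $\cD^\alpha$ within a factor $r$, or with relative error $r-1$, if $\cD^\alpha\le v\le r\,\cD^\alpha$.
\end{definition}

The weight thus lives in the frame of the reference operator $\bX$. The quantity $\cD^\alpha$ is the best lower bound on $d^\alpha$ given $\bX$, $\bM$ and the spectrum of $\bY$.

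Suppose that $1+\|\bM\|_{\op}/\rho\le\kappa$. Discarding $\bM$ then gives a factor $\sqrt\kappa$. \textbf{Our main result is that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time factor for $\cD^0$ is}
\[
1+\Theta(\sqrt\kappa-1),\qquad\text{\textbf{uniformly over all }}\kappa>1.
\]
The lower bound covers all algorithms, including those that use the eigenvectors of $\bX$ and $\bM$. For $\kappa\le4$ the same order holds for every $\alpha>0$.

The closest earlier results concern optimization under orthogonality constraints. Quadratic optimization over Grassmann manifolds \cite{LLY}, and over Stiefel and flag manifolds \cite{LLT}, is NP-hard and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Constant-factor hardness is known for the noncommutative Grothendieck problem \cite{BRS}. Those reductions may choose an arbitrary quadratic form in the matrix entries, whereas the form in \eqref{d0} comes from a single weight matrix. Shu \cite{Shu} recently proved NP-hardness of the unbalanced Procrustes problem, which also has a single weight and is a close relative of the case $\alpha>0$. We know of no earlier multiplicative lower bound for $\cD^\alpha$, and of none that is tight in the conditioning of the weight.

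The proof borrows three ideas: gap hardness of satisfiability with bounded occurrences \cite{Feige}, quantum expanders built from Cayley graphs \cite{Harrow}, and the use of spectral gaps to enforce constraints, as in perturbation gadgets \cite{KKR}.

\paragraph{Organization of paper.}
Section \ref{finite} builds the hard matrix instances. Section \ref{infinite} transfers them to $\cH$ and to all exponents, and states the main theorem. Section \ref{applications} draws the consequences for signatures, and Section \ref{discussions} concludes. Appendix \ref{tools} states the quoted results. The longer proofs are in Appendices \ref{finiteProofs} and \ref{infiniteProofs}.

\section{Intrinsic weighted distances: the finite dimensional setting}\label{finite}

For symmetric $n\times n$ matrices $\bA,\bB$ and positive definite $\bW$, put
\[
\Phi_{\bW}(\bA,\bB)=\min_{\bQ\in\mathbb O(n)}\|\bA-\bQ\bB\bQ^\top\|_{\bW}.
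\]
We call $\bQ\bB\bQ^\top$ a \emph{conjugate} of $\bB$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\op}$. For aligned weights the argument of Hoffman and Wielandt \cite{HW} applies unchanged and yields a linear assignment problem.

\begin{proposition}(\textbf{Aligned weights})\label{aligned}
Let $\bA$ and $\bW$ have a common orthonormal eigenbasis, with eigenvalues $a_i$ and $w_i$. Let $b_j$ be the eigenvalues of $\bB$. Then
\[
\Phi_{\bW}(\bA,\bB)^2=\min_{\pi\ \mathrm{permutation}}\sum_iw_i(a_i-b_{\pi(i)})^2 .
\]
\end{proposition}
\begin{proof}
Take the three matrices diagonal. The squared objective is $\|\bA\bQ-\bQ\bB\|_{\bW}^2=\sum_{i,j}Q_{ij}^2w_i(a_i-b_j)^2$. It is linear in the doubly stochastic matrix $(Q_{ij}^2)$, so by Birkhoff's theorem a permutation is optimal.
\end{proof}

\subsection{A bounded number of matrix equations}

We reduce from the formulas of Theorem \ref{feige}. Each is promised to be either \emph{satisfiable} or \emph{far}, where far means that every assignment violates a fixed fraction of the clauses. We say that real matrices are \emph{constructed} if their entries can be computed to $b$ bits in time polynomial in $b$ and the size of the formula.

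The first step expresses the whole formula through a bounded number of equations in one unknown matrix. This is what later keeps the operator norms bounded as the formula grows, which is essential when $\kappa$ is close to $1$.

\begin{lemma}(\textbf{Matrix equations})\label{equations}
There is an absolute constant $\gamma>0$ with the following property. From a formula one can construct an even integer $d$, matrices $\bU_1,\bU_2,\bU_3\in\mathbb O(d)$, and matrices $\bG_0,\dots,\bG_{13}$ with $d$ rows each and at most $d$ columns in total, such that $\|\sum_k\bG_k\bG_k^\top\|_{\op}\le27$. With $\sigma_0=0$ and $\sigma_1=\dots=\sigma_{13}=1$, the residual
\[
\res(\bR)^2=\sum_{i=1}^3\|\bR-\bU_i^\top\bR\bU_i\|_{\F}^2+\sum_{k=0}^{13}\|\bG_k^\top\bR\bG_k-\sigma_k\bI\|_{\F}^2
\]
satisfies the following.
\begin{enumerate}
\item If the formula is satisfiable, then $\res(\bR)=0$ for some symmetric $\bR$ with $\bR^2=\bI$ and $\tr\bR=0$.
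\item If the formula is far, then $\res(\bR)^2\ge\gamma d$ for every symmetric $\bR$ with $\bR^2=\bI$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix \ref{proofEquations}.

\subsection{Separated clusters of eigenvalues}

Split the coordinates of $\R^n$ into blocks, and let $\Delta(\bE)$ be the block diagonal part of $\bE$. Fix a symmetric block diagonal matrix $\bS^0=\bigoplus_j\bS_j^0$ with $\|\bS^0\|_{\op}\le1$. Call $\bS=\bigoplus_j\bS_j$ \emph{admissible} if each $\bS_j$ is a conjugate of $\bS^0_j$. The next lemma shows that one condition on the whole spectrum can impose admissibility in every block, with errors that do not involve $n$.

\begin{lemma}(\textbf{Separated clusters})\label{clusters}
Let $\bA=\bigoplus_jt_j\bI$, where $|t_j-t_k|\ge L\ge3$ for $j\ne k$. Let $\bE$ be symmetric.
\begin{enumerate}
\item If $\Delta(\bE)$ is admissible, then some conjugate $\bB'$ of $\bA+\bS^0$ satisfies
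\[
\|\bB'-\bA-\bE\|_{\F}\le4\|\bE\|_{\op}\|\bE\|_{\F}/L .
\]
\item If $\bA+\bE$ is a conjugate of $\bA+\bS^0$, then some admissible $\bS$ satisfies
\[
\|\Delta(\bE)-\bS\|_1\le3\|\bE\|_{\F}^2/L .
\]
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix \ref{proofClusters}.

\subsection{The hard instances}\label{construction}

Take the matrices of Lemma \ref{equations} and set $\bU_0=\bI$. Define $23$ matrices with $2d$ columns:
\[
\bJ_*=\begin{pmatrix}\bI&0\end{pmatrix},\qquad
\bJ_{i,\pm}=\begin{pmatrix}\bI&\pm\bU_i^\top\end{pmatrix}\ \ (0\le i\le3),\qquad
\bJ_{[k]}=\begin{pmatrix}\bG_k^\top&0\end{pmatrix}\ \ (0\le k\le13).
\]
Stack them vertically, which gives $h\le10d$ rows, and append $h$ zero rows. Call the result $\bJ\in\R^{n\times2d}$, where $n=2h\le20d$. Its rows divide $\R^n$ into $23$ blocks, labelled as above, and one final block. Empty blocks are ignored. The two matrices $\bJ_{i,\pm}^\top\bJ_{i,\pm}$ sum to $2\bI$, so
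\begin{equation}\label{Jbound}
8\bI\preceq\bJ^\top\bJ\preceq(1+8+27)\bI=36\bI .
\end{equation}
Let $\bP=\bJ(\bJ^\top\bJ)^{-1}\bJ^\top$ be the projection onto the range of $\bJ$, and put
\[
\bW_\kappa=\bP+\kappa(\bI-\bP).
\]
Let $L=L_0\kappa$, where $L_0$ is a large absolute integer fixed in Appendix \ref{proofGap}. Define:
\begin{itemize}
\item $\bA$ to be $L(23\kappa+j)\bI$ on the $j$th block, $1\le j\le23$, and zero on the final block;
\item $\bS^0$ to be $\diag(\bI_{d/2},-\bI_{d/2})$ on block $*$, to be $\sigma_k\bI$ on block $[k]$, and zero elsewhere;
\item $\bB=\bA+\bS^0$.
\end{itemize}
Both $\bA$ and $\bB$ are diagonal and PSD, and $\bB$ has at most $24$ distinct nonzero eigenvalues.

The cheap perturbations of $\bA$ are those of the form $\bJ\bF\bJ^\top$. Such a matrix can have admissible diagonal blocks only if the equations of Lemma \ref{equations} are solvable. Otherwise a perturbation of size $\sqrt n$ is needed in directions of weight $\kappa$.

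\begin{proposition}(\textbf{A gap of order $\sqrt\kappa$})\label{gap}
There is an absolute constant $c_1>0$ such that, for every $\kappa\ge1$,
\[
\text{satisfiable}\ \Longrightarrow\ \Phi_{\bW_\kappa}(\bA,\bB)\le72\sqrt n,
\qquad
\text{far}\ \Longrightarrow\ \Phi_{\bW_\kappa}(\bA,\bB)\ge c_1\sqrt{\kappa n}.
\]
\end{proposition}

The proof is in Appendix \ref{proofGap}. This separates the two cases only when $\kappa$ is large. However, $\tr(\bB'^2)$ is the same for all conjugates $\bB'$ of $\bB$. We can therefore move the weight towards $\bI$ and adjust $\bA$ so that the squared objective changes by an affine map. This extends the gap to all $\kappa$ (Appendix \ref{proofAll}).

\begin{proposition}(\textbf{Every condition number})\label{allkappa}
There is an absolute constant $c_0>0$ such that the following holds for each fixed rational $\kappa>1$. From a formula one can construct PSD matrices $\bA,\bB$ and a projection $\bP$ on $\R^n$, all supported in $\R^{n/2}$, with these properties.
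\begin{enumerate}
\item The operator norms of $\bA$ and $\bB$ are bounded in terms of $\kappa$ alone. The matrix $\bB$ is diagonal, with at most $24$ distinct nonzero eigenvalues.
\item Put $\Phi=\Phi_{\bW_\kappa}(\bA,\bB)$. For all large enough formulas, any number $v$ with
\[
\Phi-1\le v\le\big(1+c_0(\sqrt\kappa-1)\big)\Phi+1
\]
lets one decide in polynomial time whether the formula is satisfiable or far.
\end{enumerate}
\end{proposition}

\section{Intrinsic weighted distances: the infinite dimensional setting}\label{infinite}

Two further freedoms appear in $\cD^\alpha$. The frame $\bQ$ may use infinitely many extra dimensions, and for $\alpha>0$ there is the Procrustes factor $\bO$. We show that the first gains nothing on our instances, and that the second gains only a term of second order in $\kappa-1$.

\begin{lemma}(\textbf{Extra dimensions})\label{padding}
Let $\bA,\bB$ be symmetric and supported in $\R^h$. Let $\bW$ be positive definite on $\cH$, preserve $\R^h$, and act as a scalar on its complement. Then the infimum of $\|\bA-\bQ\bB\bQ^\top\|_{\bW}$ over orthogonal operators on $\cH$ equals the minimum over $\mathbb O(2h)$.
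\end{lemma}
\begin{proof}
The range of $\bQ\bB\bQ^\top$ and $\R^h$ together span at most $2h$ dimensions. Some orthogonal operator fixes $\R^h$ pointwise and maps this span into $\R^{2h}$. It commutes with $\bA$ and $\bW$, so conjugating by it preserves the objective.
\end{proof}

\begin{lemma}(\textbf{The Procrustes factor})\label{procrustes}
Let $\bI\preceq\bW\preceq\kappa\bI$. Let $\bA,\bB$ be symmetric, with $\bI\preceq\bA,\bB\preceq(1+\tau)\bI$ and $\bA-\bB$ of finite rank. For every orthogonal $\bO$ with $\bO-\bI$ Hilbert-Schmidt,
\[
\|\bA-\bB\|_{\bW}\le(1+\tau)\Big(1+\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}\Big)\|\bA-\bB\bO\|_{\bW}.
\]
\end{lemma}

The proof is in Appendix \ref{proofProcrustes}. For the upper bound, put $f_0(t)=\log(1+t/\delta)$ and $f_\alpha(t)=((t+\delta)^\alpha-\delta^\alpha)/\alpha$ for $\alpha>0$. Define
\[
\Sig_\alpha(\bX,\bY)^2=\sum_i\big[f_\alpha(\lambda_i(\bX))-f_\alpha(\lambda_i(\bY))\big]^2 .
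\]
Thus $\Sig_0$ is the LES distance. The following is a direct consequence of classical inequalities (Appendix \ref{proofBlind}).

\begin{proposition}(\textbf{Ignoring the weight})\label{blind}
If $\|\bM\|_{\op}\le(\kappa-1)\rho$, then for every $\alpha\ge0$,
\[
\cD^\alpha\le\rho^{-1/2}\Sig_\alpha\le\sqrt\kappa\,\cD^\alpha .
\]
\end{proposition}

\begin{theorem}(\textbf{Approximation threshold})\label{main}
There is an absolute constant $c>0$ with the following property. Fix rational $\delta,\rho>0$, $\alpha\ge0$ and $\kappa>1$. The input consists of rational PSD matrices $\bX,\bY,\bM$ with $\|\bM\|_{\op}\le(\kappa-1)\rho$.
\begin{enumerate}
\item For every $\varepsilon>0$, $\cD^\alpha$ can be approximated within $\sqrt\kappa+\varepsilon$ in polynomial time.
\item It is NP-hard to approximate $\cD^0$ within $1+c(\sqrt\kappa-1)$.
\item For $\alpha>0$, it is NP-hard to approximate $\cD^\alpha$ within $1+c\min\{\sqrt\kappa-1,\,1\}$.
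\end{enumerate}
Parts 2 and 3 hold even if $\|\bX\|_{\op},\|\bY\|_{\op}\le\delta$ and $\bY$ is diagonal with at most $24$ distinct nonzero eigenvalues.
\end{theorem}
\noindent The proof is in Appendix \ref{proofMain}.

\begin{rem}
In \cite{GHJM} the operator $\bM$ is injective. Adding an injective PSD Hilbert-Schmidt operator of norm $\varepsilon\rho$ to $\bM$ changes every distance by a factor at most $\sqrt{1+\varepsilon}$. The lower bounds therefore do not depend on $\bM$ having a kernel.
\end{rem}

\section{Applications to generalized Log-Euclidean signatures}\label{applications}

\subsection{The role of the regularization parameter}

\begin{corollary}(\textbf{Strong and weak regularization})\label{rho}
Assume $\mathrm P\ne\mathrm{NP}$, and restrict to $\|\bM\|_{\op}\le1$.
\begin{enumerate}
\item For $\rho\ge1$ and every $\alpha\ge0$, the best polynomial-time relative error for $\cD^\alpha$ is $\Theta(1/\rho)$.
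\item For $\rho\le1$, the best polynomial-time factor for $\cD^0$ is $\Theta(\rho^{-1/2})$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $\kappa=1+1/\rho$.
\end{proof}

The experiments of \cite{GHJM} use $\rho$ between $10$ and $10^4$. In that range one might hope to expand in $1/\rho$ and add a computable correction for misalignment, leaving an error $O(\rho^{-2})$. Part 1 excludes even an error $o(1/\rho)$ that holds for all inputs. A perturbation theory of this kind needs further assumptions on the data.

\subsection{The weighted eigenvalue formula}

In the worst case, formula \eqref{gles} is less accurate than ignoring the weight. Take $\bM=(\kappa-1)\rho\,e_1e_1^\top$.
\begin{itemize}
\item If $f_0(\bX)=e_1e_1^\top+e_2e_2^\top$ and $f_0(\bY)=e_1e_1^\top$, then $d_{\mathrm{GLES}}^2=1/\rho$. Rotating $\bY$ onto $e_2$ gives $(\cD^0)^2=1/(\kappa\rho)$, which is optimal by Proposition \ref{blind}.
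\item If $f_0(\bX)=e_2e_2^\top$ and $\bY=0$, then $d_{\mathrm{GLES}}^2=1/(\kappa\rho)$ and $(\cD^0)^2=1/\rho$.
\end{itemize}
Hence no fixed multiple of $d_{\mathrm{GLES}}$ approximates $\cD^0$ within a factor below $\kappa$. This factor can be lowered to $\sqrt\kappa$, and by Theorem \ref{main} not to $1+c(\sqrt\kappa-1)$ unless $\mathrm P=\mathrm{NP}$. Table \ref{summary} collects the bounds.

\begin{table}[h]
\centering
\caption{Approximation factors, up to arbitrarily small numerical error.}\label{summary}
\smallskip
\begin{tabular}{||l c c||}
\hline
\textbf{Intrinsic distance}&\textbf{Polynomial time}&\textbf{NP-hard}\\
\hline\hline
Generalized Log-HS, $\bM\bX=\bX\bM$&$1$&--\\
Generalized Log-HS, any $\kappa>1$&$\sqrt\kappa$&$1+c(\sqrt\kappa-1)$\\
GBW and all $\alpha>0$, $1<\kappa\le4$&$\sqrt\kappa$&$1+c(\sqrt\kappa-1)$\\
GBW and all $\alpha>0$, $\kappa>4$&$\sqrt\kappa$&$1+c$\\
\hline
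\end{tabular}
\end{table}

\section{Discussions}\label{discussions}

The alignment assumption in \cite{GHJM} separates an easy problem from a hard one. Unless $\mathrm P=\mathrm{NP}$, the picture is as follows.
\begin{itemize}
\item If the weight commutes with the reference operator, the intrinsic generalized Log-HS distance is an assignment problem.
\item Without that assumption, no efficient method improves the worst-case relative error of the unweighted signature by more than a constant factor, at any level of regularization.
\item Under strong regularization, this limit applies to the whole Alpha-Procrustes family.
\end{itemize}
These are worst-case statements about the distance minimized over frames. They do not concern its evaluation in a known frame, or the Nystr\"om error bounds of \cite[Appendix F.1]{GHJM}. The constant $c$ is small and has not been optimized. For $\alpha>0$ and large $\kappa$ our bounds do not match, because Lemma \ref{procrustes} then loses a factor of order $\sqrt\kappa$. We do not know whether a factor independent of $\kappa$ is achievable there.

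\appendix

\section{Quoted theorems}\label{tools}

\begin{theorem}(\textbf{Gap satisfiability} \cite[Proposition 2.1.2]{Feige})\label{feige}
Consider CNF formulas in which each clause has three literals on distinct variables, and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.
\end{theorem}

\begin{theorem}(\textbf{Selberg's spectral gap}, see \cite[Chapter 4]{Lubotzky})\label{selberg}
Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=g_1^\top$. There is an absolute constant $C_0$ such that, for every prime $p$, every finite dimensional orthogonal representation $\pi$ of $\mathrm{SL}_2(\mathbb F_p)$, and every vector $x$ orthogonal to the invariant vectors,
\[
\|x\|^2\le C_0^2\sum_{i=1}^2\|\pi(g_i)x-x\|^2 .
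\]
\end{theorem}

\begin{theorem}(\textbf{Hoffman-Wielandt and Mirsky}, see \cite{HW,Bhatia})\label{mirsky}
The Frobenius distance between two symmetric matrices is at least the Euclidean distance between their sorted eigenvalues. The same holds for arbitrary square matrices and their sorted singular values.
\end{theorem}

\section{Proofs for Section \ref{finite}}\label{finiteProofs}

\subsection{Proof of Lemma \ref{equations}}\label{proofEquations}

\textbf{Scalar equations.} Let the formula have $m$ clauses, and hence $3m/5$ variables. Give each clause two new slack variables. Let $\Omega$ be the set of literals of all old and new variables, so that $|\Omega|=26m/5$. For $r\in\R^\Omega$ consider the equations
\[
r_x+r_{\bar x}=0\quad\text{for each variable }x,
\qquad
\sum_{\omega\in C}r_\omega=1\quad\text{for each clause }C.
\]
The second sum runs over the three literals of $C$ and its two slack variables.

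Encode true and false by $+1$ and $-1$. The three literals of a satisfied clause sum to $-1$, $1$ or $3$, and the slack signs can bring the total to $1$. So a satisfiable formula gives a solution in $\{\pm1\}^\Omega$.

Suppose the formula is far, and let $z\in\{\pm1\}^\Omega$. Read an assignment from the positive literals. For each violated clause, either its own equation fails or the equation of one of its variables fails, since three false literals give a total of at most $-1$. A variable lies in at most five clauses. Hence
\begin{equation}\label{scalar}
\text{at least $\varepsilon_0m/5$ equations fail at $z$, each by at least $2$.}
\end{equation}

Put the variable equations in class $0$. A clause shares a variable with at most $12$ others, so greedy colouring splits the clause equations into classes $1,\dots,13$ with disjoint supports inside each class. Let $\Gamma_k$ be the incidence matrix of class $k$, with rows indexed by $\Omega$. Disjointness gives
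\begin{equation}\label{disjoint}
\Gamma_k^\top\diag(r)\Gamma_k=\diag(\Gamma_k^\top r).
\end{equation}
The symmetric nonnegative matrix $\sum_k\Gamma_k\Gamma_k^\top$ has row sums at most $2+5\cdot5$, so its norm is at most $27$. There are at most $|\Omega|$ equations in total.

\medskip\noindent\textbf{Matrices.} Choose a prime $p$ with $|\Omega|\le p\le2|\Omega|$, and put $d=p|\Omega|$. The group $\mathrm{SL}_2(\mathbb F_p)$ acts doubly transitively on the $p+1$ points of the projective line. So the matrices commuting with this action are spanned by the identity and the all-ones matrix. Let $\pi$ be the restriction of the action to vectors with sum zero, written in an explicit orthonormal basis. It has dimension $p$, and only scalars commute with it.

Number $\Omega$ as $1,\dots,|\Omega|$, and let $\bV$ be the cyclic shift on $\R^p$. On $\R^\Omega\otimes\R^p$ define
\[
\bU_i=\bI\otimes\pi(g_i)\quad(i=1,2),\qquad
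\bU_3=\bigoplus_{\omega\in\Omega}\bV^\omega,\qquad
\bG_k=\Gamma_k\otimes\bI .
\]
The matrix $\bR_r=\diag(r)\otimes\bI$ commutes with each $\bU_i$. By \eqref{disjoint},
\begin{equation}\label{lift}
\res(\bR_r)^2=p\sum_k\|\Gamma_k^\top r-\sigma_k\mathbf 1\|^2 .
\end{equation}
A solution $r\in\{\pm1\}^\Omega$ has sum zero, so part 1 follows.

\medskip\noindent\textbf{Proof of part 2.} Let $\bR$ be a symmetric involution and put $e=\res(\bR)$. Write $\bR_{\omega\omega'}$ for its $p\times p$ blocks, and let $\bR'$ have entries $r_{\omega\omega'}=\tr(\bR_{\omega\omega'})/p$. Apply Theorem \ref{selberg} to conjugation by $\pi$, whose invariant vectors are the scalar matrices, and to each vector $\bR_{\omega\omega'}-r_{\omega\omega'}\bI$. Summing over the blocks gives
\[
\|\bR-\bR'\otimes\bI\|_{\F}\le C_0e .
\]
It follows that $\|\bR'\otimes\bI-\bU_3^\top(\bR'\otimes\bI)\bU_3\|_{\F}\le(1+2C_0)e$. The $(\omega,\omega')$ block of this difference is $r_{\omega\omega'}(\bI-\bV^{\omega'-\omega})$. For $\omega\ne\omega'$ its squared norm is $2p\,r_{\omega\omega'}^2$. With $r=(r_{\omega\omega})_\omega$ we obtain
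\[
\|\bR-\bR_r\|_{\F}\le(1+3C_0)e .
\]
Let $z_\omega$ be a sign nearest to $r_\omega$. The eigenvalues of $\bR$ are signs, so Theorem \ref{mirsky} gives $\|\bR_r-\bR_z\|_{\F}\le\|\bR_r-\bR\|_{\F}$. Thus $\|\bR-\bR_z\|_{\F}\le2(1+3C_0)e$.

The function $\res$ is Lipschitz in the Frobenius norm with an absolute constant. Hence $\res(\bR_z)\le Ce$ for an absolute $C$. On the other hand, \eqref{scalar} and \eqref{lift} give $\res(\bR_z)^2\ge4\varepsilon_0pm/5=2\varepsilon_0d/13$. Take $\gamma=2\varepsilon_0/(13C^2)$. \qed

\subsection{Proof of Lemma \ref{clusters}}\label{proofClusters}

\textbf{Part 1.} We use a first-order Schrieffer-Wolff rotation \cite{SW}. Put $\bS=\Delta(\bE)$ and $\bE'=\bE-\bS$. Then $\|\bS\|_{\op}\le\|\bE\|_{\op}$ and $\|\bE'\|_{\op}\le2\|\bE\|_{\op}$.

Let $\bK$ have zero diagonal blocks, and blocks $\bK_{jk}=\bE_{jk}/(t_k-t_j)$ for $j\ne k$. It is skew-symmetric, with $\bK\bA-\bA\bK=\bE'$ and $\|\bK\|_{\F}\le\|\bE\|_{\F}/L$. Since $\bS$ is admissible, $\bB'=e^{\bK}(\bA+\bS)e^{-\bK}$ is a conjugate of $\bA+\bS^0$. Moreover,
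\[
\bB'-\bA-\bE=\int_0^1\big(e^{u\bK}\bE'e^{-u\bK}-\bE'\big)\,du+\big(e^{\bK}\bS e^{-\bK}-\bS\big).
\]
Differentiating in $u$ shows that $\|e^{u\bK}\bT e^{-u\bK}-\bT\|_{\F}\le2u\|\bK\|_{\F}\|\bT\|_{\op}$ for every $\bT$. The right side above therefore has norm at most $\|\bK\|_{\F}(\|\bE'\|_{\op}+2\|\bS\|_{\op})\le4\|\bE\|_{\op}\|\bE\|_{\F}/L$.

\medskip\noindent\textbf{Part 2.} The first step is the usual Davis-Kahan estimate \cite{DK}. Write $\bA+\bE=\bZ(\bA+\bS^0)\bZ^\top$ with $\bZ$ orthogonal, and put $\bH=\bE\bZ$. In blocks,
\[
\bH_{kj}=\bZ_{kj}\big((t_j-t_k)\bI+\bS_j^0\big),
\qquad\text{so}\qquad
\|\bZ_{kj}\|_{\F}\le\frac{\|\bH_{kj}\|_{\F}}{L-1}\quad(j\ne k).
\]
From $\bE=\bH\bZ^\top$ we get
\begin{equation}\label{diagblock}
\bE_{kk}=\bZ_{kk}\bS_k^0\bZ_{kk}^\top+\sum_{j\ne k}\bH_{kj}\bZ_{kj}^\top .
\end{equation}
Let $\bO_k$ be an orthogonal polar factor of the contraction $\bZ_{kk}$. Since $1-x\le1-x^2$ on $[0,1]$,
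\[
\|\bZ_{kk}-\bO_k\|_1\le\tr(\bI-\bZ_{kk}\bZ_{kk}^\top)=\sum_{j\ne k}\|\bZ_{kj}\|_{\F}^2 .
\]
Put $\bS_k=\bO_k\bS_k^0\bO_k^\top$. It differs from the first term of \eqref{diagblock} by at most $2\|\bZ_{kk}-\bO_k\|_1$ in trace norm. Each other term has trace norm at most $\|\bH_{kj}\|_{\F}\|\bZ_{kj}\|_{\F}$. Summing over $k$ and using $\|\bH\|_{\F}=\|\bE\|_{\F}$ gives
\[
\|\Delta(\bE)-\bS\|_1\le\Big(\frac1{L-1}+\frac2{(L-1)^2}\Big)\|\bE\|_{\F}^2\le\frac3L\|\bE\|_{\F}^2 ,
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{gap}}\label{proofGap}

Write $\bW=\bW_\kappa$. For a symmetric $n\times n$ matrix $\bE$, denote its diagonal blocks by $\bE_*$, $\bE_{i,\pm}$ and $\bE_{[k]}$, and put $\bT_i=(\bE_{i,+}+\bE_{i,-})/2$. Let $\Lambda(\bE)$ be the direct sum of the matrices
\[
\bE_*+\bU_i^\top(\bT_0-\bE_*)\bU_i-\bT_i\quad(1\le i\le3),
\qquad
\bG_k^\top\bE_*\bG_k-\bE_{[k]}\quad(0\le k\le13).
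\]
The linear map $\Lambda$ depends only on $\Delta(\bE)$, and it has three further properties.
\begin{enumerate}
\item[(a)] Its norm is at most an absolute constant $C_1$ in each of $\|\cdot\|_1$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\op}$. Indeed, it is a sum of a bounded number of maps $\bE\mapsto\pm\bK^\top\bE\bK$ with $\|\bK\|_{\op}^2\le27$.
\item[(b)] $\Lambda(\bP\bE\bP)=0$. To see this, write $\bP\bE\bP=\bJ\bF\bJ^\top$ with $\bF$ symmetric, and split $\bF$ into four $d\times d$ blocks. For the matrix $\bJ\bF\bJ^\top$, block $*$ is $\bF_{11}$, block $[k]$ is $\bG_k^\top\bF_{11}\bG_k$, and $\bT_i=\bF_{11}+\bU_i^\top\bF_{22}\bU_i$.
\item[(c)] If $\bS$ is admissible, then $\bS_*$ is a symmetric involution and $\|\Lambda(\bS)\|_{\F}=\res(\bS_*)$. This holds because $\bS_{i,\pm}=0$ and $\bS_{[k]}=\sigma_k\bI$.
\end{enumerate}
Fix an integer $L_0\ge\max\{144,\,120C_1^2/\gamma\}$.

\medskip\noindent\textbf{Satisfiable formulas.} Take $\bR$ from part 1 of Lemma \ref{equations}, and put $\bE=\bJ\diag(\bR,-\bR)\bJ^\top$. Then
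\[
\bE_*=\bR,\qquad\bE_{i,\pm}=\bR-\bU_i^\top\bR\bU_i=0,\qquad\bE_{[k]}=\sigma_k\bI,
\]
and the final block vanishes. So $\Delta(\bE)$ is admissible. By \eqref{Jbound}, $\|\bE\|_{\op}\le36$. Since $\bP\bE=\bE$, we have $\|\bE\|_{\bW}=\|\bE\|_{\F}\le36\sqrt n$. Part 1 of Lemma \ref{clusters} now gives
\[
\Phi_{\bW}(\bA,\bB)\le\|\bE\|_{\F}+\sqrt\kappa\,\frac{144\|\bE\|_{\F}}{L_0\kappa}\le72\sqrt n .
\]

\medskip\noindent\textbf{Far formulas.} Let $\bA+\bE$ be any conjugate of $\bB$. We will take $c_1\le1$, so we may assume $\|\bE\|_{\bW}^2\le\kappa n$. Then $\|\bE\|_{\F}^2\le\kappa n$, and part 2 of Lemma \ref{clusters} gives an admissible $\bS$ with $\|\bS-\Delta(\bE)\|_1\le3n/L_0$. Since $\bE$ is symmetric,
\[
\|\bE-\bP\bE\bP\|_{\F}\le2\|(\bI-\bP)\bE\|_{\F}\le2\kappa^{-1/2}\|\bE\|_{\bW}.
\]
By (b), $\Lambda(\bS)=\Lambda(\bS-\Delta(\bE))+\Lambda(\bE-\bP\bE\bP)$. Take the inner product of this identity with $\Lambda(\bS)$. By (a), $\|\Lambda(\bS)\|_{\op}\le C_1$ and $\|\Lambda(\bS)\|_{\F}\le C_1\sqrt n$. Using (c), part 2 of Lemma \ref{equations} and $n\le20d$, we find
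\[
\frac{\gamma n}{20}\le\|\Lambda(\bS)\|_{\F}^2\le\frac{3C_1^2n}{L_0}+2C_1^2\sqrt{\frac n\kappa}\,\|\bE\|_{\bW}.
\]
The first term on the right is at most $\gamma n/40$. The claim follows with $c_1=\min\{1,\gamma/(80C_1^2)\}$. \qed

\subsection{Proof of Proposition \ref{allkappa}}\label{proofAll}

Fix an integer $\kappa_0$ with $c_1\sqrt{\kappa_0}\ge288$, and take $c_0\le c_1/288$.

\medskip\noindent\textbf{The case $\kappa\ge\kappa_0$.} Use the instance of Section \ref{construction}. We have $1+c_0(\sqrt\kappa-1)\le c_1\sqrt\kappa/144$. By Proposition \ref{gap}, a satisfiable formula gives $v\le\frac12c_1\sqrt{\kappa n}+1$, and a far formula gives $v\ge c_1\sqrt{\kappa n}-1$. These ranges are disjoint.

\medskip\noindent\textbf{The case $1<\kappa<\kappa_0$.} Let $\bA_0,\bB,\bP$ be the instance built for $\kappa_0$. Write $\bW_0=\bW_{\kappa_0}$ and $\bW=\bW_\kappa$. Then
\[
\bW=(1-\eta)\bI+\eta\bW_0,\qquad\eta=\frac{\kappa-1}{\kappa_0-1}\in(0,1).
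\]
The matrix $\bH=\bW_0\bA_0+\bA_0\bW_0$ is supported in $\R^h$. On that subspace, $\bA_0=23\kappa_0L\bI+\bA'$ with $\|\bA'\|_{\op}\le23L$. Hence there $\bH\succeq(46\kappa_0L-2\kappa_0\cdot23L)\bI=0$. Define
\[
\bA=\eta\int_0^\infty e^{-u\bW}\bH e^{-u\bW}\,du,
\qquad\text{the solution of}\qquad
\bW\bA+\bA\bW=\eta\bH .
\]
This matrix is PSD and supported in $\R^h$, and $\|\bA\|_{\op}\le\kappa_0\|\bA_0\|_{\op}$. The norms of $\bA$, $\bB$ and $\bW$ are thus bounded by absolute constants. In particular $\Phi\le C_2\sqrt n$ with $C_2$ absolute.

For a conjugate $\bB'$ of $\bB$, expanding the square gives
\[
\|\bA-\bB'\|_{\bW}^2=\tr(\bW\bA^2)-\eta\tr(\bH\bB')+\tr(\bW\bB'^2)=\eta\|\bA_0-\bB'\|_{\bW_0}^2+\beta .
\]
Here $\beta=\tr(\bW\bA^2)-\eta\tr(\bW_0\bA_0^2)+(1-\eta)\tr(\bB^2)$ is computable and does not depend on $\bB'$. By Proposition \ref{gap}, $\Phi^2-\beta$ is at most $72^2\eta n$ for satisfiable formulas and at least $288^2\eta n$ for far ones.

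We have $\sqrt\kappa-1\le\kappa_0\eta$. If $c_0\le1/\kappa_0$, the assumed bounds on $v$ give
\[
|v^2-\Phi^2|\le(c_0\kappa_0\eta\Phi+1)(3\Phi+1)\le3c_0\kappa_0C_2^2\,\eta n+O(\sqrt n).
\]
Choose also $c_0\le1/(6\kappa_0C_2^2)$. For large $n$ the error is then below $\eta n$, so $v^2-\beta$ decides the case. \qed

\section{Proofs for Section \ref{infinite}}\label{infiniteProofs}

In this appendix $\|\cdot\|_{\F}$ also denotes the Hilbert-Schmidt norm.

\subsection{Proof of Lemma \ref{procrustes}}\label{proofProcrustes}

Put $\bE=\bA-\bB$ and assume $\bE\ne0$. All traces below contain the finite rank factor $\bE$. The operator $(\bA-\bB\bO)(\bA+\bB\bO)^\top$ is the sum of $\bA^2-\bB^2=\bA\bE+\bE\bB$ and a skew-symmetric operator. Hence, by Cauchy-Schwarz,
\begin{align*}
2\|\bE\|_{\F}^2\le\tr\big[\bE^2(\bA+\bB)\big]
&=\tr\big[\bE(\bA-\bB\bO)(\bA+\bB\bO)^\top\big]\\
&\le2(1+\tau)\,\|\bE\|_{\bW^{-1}}\|\bA-\bB\bO\|_{\bW}.
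\end{align*}
From $\bW+\kappa\bW^{-1}\preceq(\kappa+1)\bI$ we get the Kantorovich inequality
\[
2\sqrt\kappa\,\|\bE\|_{\bW}\|\bE\|_{\bW^{-1}}\le\|\bE\|_{\bW}^2+\kappa\|\bE\|_{\bW^{-1}}^2\le(\kappa+1)\|\bE\|_{\F}^2 .
\]
Combine the two bounds, cancel $\|\bE\|_{\bW^{-1}}$, and use $\kappa+1=2\sqrt\kappa+(\sqrt\kappa-1)^2$. \qed

\subsection{Proof of Proposition \ref{blind}}\label{proofBlind}

We have $(\kappa\rho)^{-1}\bI\preceq\bM_\infty^{-1}\preceq\rho^{-1}\bI$. It therefore suffices to show that the intrinsic distance with weight $\bI$ equals $\Sig_\alpha$. Matching the sorted eigenvectors and taking $\bO=\bI$ attains this value.

For $\alpha=0$ the lower bound is Theorem \ref{mirsky}, applied in a finite dimensional space containing both supports. For $\alpha>0$, the operator $\bO-\bI$ is normal and Hilbert-Schmidt. Truncating its spectral decomposition approximates $\bO$ in $\|\cdot\|_{\F}$ by orthogonal operators that differ from $\bI$ in finite rank. For each of these, apply the singular value form of Theorem \ref{mirsky} in a finite dimensional space, and pass to the limit. \qed

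\subsection{Proof of Theorem \ref{main}}\label{proofMain}

\textbf{Part 1.} Use Proposition \ref{blind}. The number $\Sig_\alpha$ vanishes exactly when $\bX$ and $\bY$, as matrices of the same size, have the same characteristic polynomial. Otherwise the root separation bound for the product of these polynomials shows that it is at least $2^{-q}$, with $q$ polynomial in the input length. So it can be computed to any fixed relative accuracy in polynomial time.

\medskip\noindent\textbf{Part 2.} Take $\bA,\bB,\bP$ from Proposition \ref{allkappa}, extend them by zero to $\cH$, and put $\bM=(\kappa-1)\rho\bP$. Then $\bM_\infty^{-1}=\bW_\kappa/(\kappa\rho)$. Let
\[
\bX=\delta(e^{\theta\bA}-\bI),\qquad\bY=\delta(e^{\theta\bB}-\bI).
\]
Here $\theta>0$ is a rational constant, independent of the formula, small enough that both norms are at most $\delta/2$. By Lemma \ref{padding}, $\cD^0=\theta(\kappa\rho)^{-1/2}\Phi$. An approximation within $1+c_0(\sqrt\kappa-1)$ therefore decides the problem of Theorem \ref{feige}. We round the input below.

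\medskip\noindent\textbf{Part 3.} Put $s=\sqrt\kappa-1$. Keep the same $\bM$, and let
\[
\bX=\delta\big((\bI+\theta\bA)^{1/\alpha}-\bI\big),\qquad\bY=\delta\big((\bI+\theta\bB)^{1/\alpha}-\bI\big).
\]
Choose $\theta$ so that both norms are at most $\delta/2$, and $\theta\|\bA\|_{\op},\theta\|\bB\|_{\op}\le s^2$. Apply Lemma \ref{procrustes} with $\tau=s^2$ to $\bI+\theta\bA$ and $\bI+\theta\bQ\bB\bQ^\top$. Together with the choice $\bO=\bI$ and Lemma \ref{padding}, this gives
\[
\frac{\mu\,\Phi}{(1+s^2)^2}\le\cD^\alpha\le\mu\,\Phi,
\qquad\mu=\frac{\theta\delta^\alpha}{\alpha\sqrt{\kappa\rho}} .
\]
So a factor $r$ for $\cD^\alpha$ yields a factor $r(1+s^2)^2$ for $\Phi$.

Choose an absolute rational $s_0\in(0,1]$ such that $(1+c_0s/2)(1+s^2)^2\le1+c_0s$ for $0<s\le s_0$. For such $s$, the factor $1+c_0s/2$ is NP-hard by Proposition \ref{allkappa}. For $s>s_0$, use the instances built for $(1+s_0)^2$ in place of $\kappa$. They satisfy the required bound on $\bM$, and they make the factor $1+c_0s_0/2$ NP-hard. Parts 2 and 3 thus hold with $c=c_0s_0/2$.

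\medskip\noindent\textbf{Rational input.} Replace $\bX,\bY,\bM$ by rational PSD matrices within Frobenius distance $1/n$. For $\bX$ and $\bM$, first move the spectrum slightly into the interior of $[0,\delta]$ and $[0,(\kappa-1)\rho]$ respectively, and then round the entries symmetrically. For the diagonal matrix $\bY$, round equal entries equally and keep the zeros.

The function $f_\alpha$ is Lipschitz on $[0,\delta]$. It is therefore Lipschitz in the Frobenius norm on symmetric matrices with spectrum in that interval. So the changes to $\bX$ and $\bY$ alter $\cD^\alpha$ by $O(1/n)$. The change to $\bM$ multiplies it by $1+O(1/n)$, and $\cD^\alpha=O(\sqrt n)$. All these constants depend only on the fixed parameters.

The total error is $O(n^{-1/2})$. For large formulas it is absorbed by the additive slack in Proposition \ref{allkappa}. Formulas of bounded size are decided by enumeration. \qed

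\end{document}
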